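# A Shorter Proof of the Error Bound for Learning Power Transmission Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the finite-sample guarantee of Lokhov, Vuffray, Shemetov, Deka and Chertkov for estimating the state matrix of a transmission grid from one trajectory. We prove it with the same constant and without coordinates. A single bias–variance identity replaces their entrywise computation over pairs of times, and their rank argument is not needed. The outline of their proof is kept. The shorter argument gives a slightly stronger bound, allows any noise matrix and non-Gaussian noise, and extends to the constrained and Tikhonov-regularized estimators.

## I. Introduction

Phasor Measurement Units (PMUs) make it possible to check a dynamic model of the power grid against data. Grid parameters drift, so the check must be made on a short record, and one needs error guarantees at a finite sample size. Lokhov et al. [1, Theorem 1] gave such a guarantee for the maximum likelihood estimator of the state matrix, with no assumption of stability. Our goal is to prove their theorem with as little machinery as possible.

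Least squares for linear dynamics has a long asymptotic theory [2], [3] and a more recent finite-sample one [4]–[9]. The finite-sample results give explicit rates under further assumptions on the system or the noise. They rely on tools such as self-normalized martingale bounds, small-ball estimates and concentration of the empirical covariance. The simplest earlier proof we know of the inequality in [1] is the original one, so we compare with it.

That proof first argues that the empirical covariance is invertible. It then writes the error as a noise term times the inverse covariance and computes the second moment of each entry of the noise term by a double sum over time. It concludes with the Cauchy–Schwarz and Markov inequalities. We take the error formula and the concluding step from [1], drop the invertibility argument, and obtain the second moment from a single time step. The principle behind that step, the orthogonality of martingale increments, is classical [10, Ch. 12]. The ease of handling this noise term in the Frobenius norm is also pointed out in [8].

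Section II sets up the model. Section III states the bound and an extension. Section IV treats invertibility for the swing equations, and Section V compares the two proofs. The proof of the main theorem is Appendix A, which uses no other result of this paper or of [1].

## II. Problem formulation

We observe states $X_1,\dots,X_T\in\mathbb R^{2N}$ generated by

$$X_{t+1}=AX_t+B\xi_t. \tag{1}$$

Here $A$ and $B$ are arbitrary deterministic $2N\times2N$ matrices. The vectors $X_1,\xi_1,\xi_2,\dots$ are independent, with $\mathbb E[\xi_t]=0$ and $\mathbb E[\xi_t\xi_t^\top]=I$. We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_{\rm F}$ for the Frobenius norm of a matrix.

The grid model of [1] is a special case. The state $X_t=(\delta_t,\omega_t)$ lists the angle and speed deviations of $N$ generators, and $\xi_t$ is standard Gaussian. Discretizing the linearized swing equations with step $\Delta t>0$ gives $A=I+\Delta t\,A_d$, where

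$$A_d=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\qquad B=\sqrt{\Delta t}\begin{bmatrix}0&0\\0&\operatorname{diag}(\sigma_{P_i}/M_i)\end{bmatrix}. \tag{2}$$

The diagonal matrices $M$ and $D$ hold the inertias $M_i>0$ and the damping coefficients. The matrix $L$ is the weighted Laplacian of the network, and $\sigma_{P_i}$ is the size of the power fluctuations at node $i$.

## III. Estimators

### A. Maximum likelihood formulation

Put $n=T-1$ and

$$\Sigma_0=\frac1n\sum_{t=1}^{n}X_tX_t^\top,\qquad \Sigma_1=\frac1n\sum_{t=1}^{n}X_{t+1}X_t^\top .$$

The estimator of [1] is $\widehat A=\Sigma_1\Sigma_0^{-1}$. Let $\lambda$ be the smallest eigenvalue of $\Sigma_0$. When $\Sigma_0$ is singular, we set $\lambda^{-2}=\|\Sigma_0^{-1}\|_{\rm F}^2=+\infty$. A bound that contains an infinite expectation is understood to assert nothing.

**Theorem 1 (Error for discrete dynamics).** *Let $\epsilon>0$ and $T\ge2$. With probability at least $1-\epsilon$,*

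$$\|\widehat A-A\|_{\rm F}\le\frac{\|B\|_{\rm F}}{\epsilon\sqrt{T-1}}\sqrt{\mathbb E[\operatorname{Tr}\Sigma_0]\;\mathbb E[\lambda^{-2}]}, \tag{3}$$

*and therefore*

$$\|\widehat A-A\|_{\rm F}\le\frac{\|B\|_{\rm F}}{\epsilon\sqrt{T-1}}\sqrt{\mathbb E[\operatorname{Tr}\Sigma_0]\;\mathbb E\big[\|\Sigma_0^{-1}\|_{\rm F}^2\big]}. \tag{4}$$

*Proof:* See Appendix A. □

Inequality (4) is Theorem 1 of [1], stated there for $T>2N+2$, Gaussian noise and diagonal $B$. The norm of $B$ is printed there as $\|B\|_2$, meaning the entrywise 2-norm, which is $\|B\|_{\rm F}$. Both the variance identity in [1, Appendix A] and the evaluation of this norm in [1, Corollary 2] require that meaning.

The guarantee for the continuous-time estimator $\widehat A_d=(\widehat A-I)/\Delta t$ follows as in [1].

**Corollary 2.** *In the model (2), with probability at least $1-\epsilon$,*

$$\|\widehat A_d-A_d\|_{\rm F}\le\frac1\epsilon\sqrt{\frac{\sum_{i=1}^N M_i^{-2}\sigma_{P_i}^2}{\Delta t\,(T-1)}\;\mathbb E[\operatorname{Tr}\Sigma_0]\;\mathbb E[\lambda^{-2}]}.$$

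*Proof:* Divide (3) by $\Delta t$ and substitute $\|B\|_{\rm F}^2=\Delta t\sum_iM_i^{-2}\sigma_{P_i}^2$. □

### B. Extensions

Lokhov et al. also propose imposing known zeros of $A$, or penalizing the distance to an earlier estimate, and give no error bound for either variant. Both are cases of

$$\widetilde A=\operatorname*{argmin}_{C\in\mathcal K}\Big(\sum_{t=1}^{n}\|X_{t+1}-CX_t\|^2+\nu\|C-A_0\|_{\rm F}^2\Big), \tag{5}$$

where $\mathcal K$ is a fixed closed convex set containing $A$, the matrix $A_0$ is fixed, and $\nu\ge0$.

**Proposition 3.** *Let $\epsilon>0$. With probability at least $1-\epsilon$,*

$$\|\widetilde A-A\|_{\rm F}\le\frac1\epsilon\sqrt{\Big(\nu^2\|A_0-A\|_{\rm F}^2+n\|B\|_{\rm F}^2\,\mathbb E[\operatorname{Tr}\Sigma_0]\Big)\,\mathbb E\big[(n\lambda+\nu)^{-2}\big]}. \tag{6}$$

*Proof:* See Appendix B. □

Taking $\nu=0$ shows that the constrained estimator of [1] also satisfies (3) and (4). The only added ingredient is the standard first-order optimality condition. For stable systems, bounds that improve with the geometry of $\mathcal K$ are given in [11].

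## IV. Case study

Theorem 1 needs no separate proof that $\Sigma_0$ is invertible, because a finite right-hand side already forces this almost surely. It is still useful to know that $\widehat A$ exists in the grid model.

In [1], existence is argued by equating the rank of the states with that of the initial state together with the noise vectors, using no property of $A$. This equality can fail when $B$ is singular, as it is in (2). For example, take that $B$ with $A=0$ and $N\ge2$. Every state after the first lies in the range of $B$, so $\Sigma_0$ has rank at most $N+1<2N$ for every $T$. For the swing equations, the conclusion is nevertheless correct.

**Proposition 4.** *In the model (2) with Gaussian noise, suppose that all $\sigma_{P_i}>0$ and $T>2N+2$. Then $\Sigma_0$ is almost surely invertible.*

*Proof:* See Appendix C. □

## V. Discussion and conclusions

The proof in [1] is already short, and ours simplifies it rather than introducing a new method. Two of its parts are removed.

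The first is the rank argument, and with it the restriction $T>2N+2$. The second is the evaluation of the moments $\mathbb E[\xi_{t_1,i}X_{t_1,j}\xi_{t_2,i}X_{t_2,j}]$, with its two time indices, two coordinate indices, and separate cases $t_1=t_2$ and $t_1\ne t_2$. In its place stands identity (A.1), which involves only one random vector.

What remains uses only independence and the first two moments of the noise. It therefore covers spatially correlated fluctuations and power-law fluctuations of finite variance, two settings raised at the end of [1].

As in [1], the bound is expressed through moments of $\Sigma_0$ and $\Sigma_0^{-1}$, which we do not estimate. In particular, Proposition 4 does not assert that the inverse moment is finite. Explicit rates under additional assumptions can be found in [4]–[9].

## Appendix A. Proof of Theorem 1

We may assume that both expectations in (3) are finite, so that $\lambda>0$ almost surely. Let $S_0=0$ and $S_t=S_{t-1}+B\xi_tX_t^\top$.

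For a fixed matrix $S$ and a fixed vector $x$, the random matrix $B\xi_tx^\top$ has mean zero and Frobenius norm $\|B\xi_t\|\,\|x\|$. Since $\mathbb E\|B\xi_t\|^2=\|B\|_{\rm F}^2$, expanding the square gives

$$\mathbb E\,\|S+B\xi_tx^\top\|_{\rm F}^2=\|S\|_{\rm F}^2+\|B\|_{\rm F}^2\,\|x\|^2. \tag{A.1}$$

The vector $\xi_t$ is independent of $(S_{t-1},X_t)$, so step $t$ raises $\mathbb E\|S_t\|_{\rm F}^2$ by $\|B\|_{\rm F}^2\,\mathbb E\|X_t\|^2$. Hence $\mathbb E\|S_n\|_{\rm F}^2=n\|B\|_{\rm F}^2\,\mathbb E[\operatorname{Tr}\Sigma_0]$.

By (1), $S_n=n(\Sigma_1-A\Sigma_0)=n(\widehat A-A)\Sigma_0$. Right multiplication by $\Sigma_0$ scales the length of each row by at least $\lambda$. With the Cauchy–Schwarz inequality, this gives

$$\mathbb E\|\widehat A-A\|_{\rm F}\le\mathbb E\,\frac{\|S_n\|_{\rm F}}{n\lambda}\le\frac{\|B\|_{\rm F}}{\sqrt n}\sqrt{\mathbb E[\operatorname{Tr}\Sigma_0]\;\mathbb E[\lambda^{-2}]}.$$

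Markov's inequality yields (3), and $\lambda^{-2}\le\|\Sigma_0^{-1}\|_{\rm F}^2$ yields (4). □

## Appendix B. Proof of Proposition 3

We may assume that both expectations in (6) are finite. Then $n\lambda+\nu>0$ almost surely, so the objective in (5) is strongly convex and has a unique minimizer on $\mathcal K$.

Start the recursion of Appendix A from $S_0=\nu(A_0-A)$. By (A.1),

$$\mathbb E\|S_n\|_{\rm F}^2=\nu^2\|A_0-A\|_{\rm F}^2+n\|B\|_{\rm F}^2\,\mathbb E[\operatorname{Tr}\Sigma_0].$$

Let $H=\widetilde A-A$, and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The gradient of the objective at $\widetilde A$ is $2\big(H(n\Sigma_0+\nu I)-S_n\big)$. The segment from $\widetilde A$ to $A$ lies in $\mathcal K$, so this gradient has a nonnegative inner product with $-H$. Therefore

$$(n\lambda+\nu)\|H\|_{\rm F}^2\le\langle H(n\Sigma_0+\nu I),H\rangle\le\langle S_n,H\rangle\le\|S_n\|_{\rm F}\|H\|_{\rm F}.$$

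Thus $\|H\|_{\rm F}\le\|S_n\|_{\rm F}/(n\lambda+\nu)$. The Cauchy–Schwarz and Markov inequalities now give (6). □

## Appendix C. Proof of Proposition 4

Condition on $X_1$. Then $\det\Sigma_0$ is a polynomial in the coordinates of $\xi_1,\dots,\xi_{T-2}$, which have a joint density. A real polynomial that is not identically zero vanishes only on a set of Lebesgue measure zero [12]. It therefore suffices to find one noise sequence for which $X_1,\dots,X_{T-1}$ span $\mathbb R^{2N}$.

By (2), $\delta_{t+1}=\delta_t+\Delta t\,\omega_t$, and a suitable choice of $\xi_t$ gives $\omega_{t+1}$ any prescribed value. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and prescribe

$$\omega_2=-\delta_2/\Delta t,\qquad \omega_{2i+1}=e_i,\qquad \omega_{2i+2}=-e_i\qquad(1\le i\le N).$$

Then $\delta_3=0$, and induction on $i$ gives $X_{2i+1}=(0,e_i)$ and $X_{2i+2}=(\Delta t\,e_i,-e_i)$. These $2N$ vectors form a basis, and their indices are at most $2N+2\le T-1$. □
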